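# Optimal Compressed Sensing with a Prescribed Number of Terms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Compressed Sensing seeks a $k$-term representation of a signal $\mathbf A\in\mathbb R^n$, computed from few linear measurements, whose squared error is within a factor $1+\epsilon$ of the best possible. We show that, for failure probability $\delta$, the number of measurements required is
$$\Theta\Big(\min\Big\{n,\ \frac k\epsilon\log\frac{en}k+\frac{k+\log(1/\delta)}{\epsilon^2}\Big\}\Big).$$
The best previous upper bounds contained a term $\epsilon^{-2}k\log(k/\epsilon)$ for constant $\delta$, and $\epsilon^{-2}k\log n$ for $\delta=n^{-c}$. For all $\delta\ge n^{-c}$, our reconstruction time is nearly linear in the number of measurements, and the transform is described by polylogarithmically many bits. More generally, we determine the optimal number of measurements when the output may have $k+r$ terms, for every $0\le r\le k$.

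## 1 Introduction

Fix a *dictionary* $\Psi$, an orthonormal basis $\psi_1,\dots,\psi_n$ of $\mathbb R^n$. A *signal* $\mathbf A$ has *coefficients* $\theta_i=\langle\mathbf A,\psi_i\rangle$. An $s$-term representation $\mathbf R$ is a linear combination of at most $s$ dictionary vectors. Distances between signals equal distances between their coefficient vectors, so we work with the latter.

For a vector $x$, let $x_U$ be its restriction to the index set $U$. Let $H_t(x)$ index its $t$ entries of largest magnitude, with ties broken in a fixed order and $H_t(x)=[n]$ for $t\ge n$. Let $x_{-t}$ be $x$ with those entries set to zero. We abbreviate $H_t=H_t(\theta)$. The best $k$-term representation $\mathbf R^k_{\rm opt}$ keeps the coefficients in $H_k$, and its error is
$$\tau=\|\mathbf R^k_{\rm opt}-\mathbf A\|_2=\|\theta_{-k}\|_2 .$$

Cormode and Muthukrishnan [2] asked for a small random set of measurements from which one can quickly compute a $k$-term $\mathbf R$ with
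$$\|\mathbf R-\mathbf A\|_2^2\le(1+\epsilon)\tau^2. \tag{1}$$
Their main theorem states that $O(\epsilon^{-1}k\log^{5/2}n)$ measurements suffice with probability $1-n^{-c}$. For small $\epsilon$ this needs a correction, since Price and Woodruff [13] proved that $k$-term output requires $\Omega(k/\epsilon^2)$ measurements. (The variance calculation for squared estimates in [2] omits the cross term between a coefficient and the noise.) The later paper [3] has $\epsilon^{-2}$ in place of $\epsilon^{-1}$.

Most subsequent work allows $O(k)$ output terms. For that relaxation, $\Theta(\epsilon^{-1}k\log(n/k))$ measurements are necessary and sufficient at constant failure probability [6, 11, 13]. For the original $k$-term problem, a logarithmic gap has remained between the upper and lower bounds [9, 11, 13].

In this paper we close that gap while retaining fast reconstruction and a succinct transform. We also determine how the cost changes as the output grows from $k$ to $2k$ terms.

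## 2 The Compressed Sensing Problem with $k+r$ Terms

The parameters are integers $1\le k\le n$ and $0\le r\le k$, and reals $0<\epsilon\le1$ and $0<\delta\le1/3$. A *scheme* consists of three steps.

1. *Dictionary transform.* Draw an $m\times n$ matrix $T$ independently of the signal, and set $\Psi'=T\Psi$.
2. *Encoding.* Measure $\Psi'\mathbf A=T\theta$.
3. *Decoding.* From the measurements and the random choices, output a $(k+r)$-term $\mathbf R$.

For each fixed signal, (1) must hold with probability at least $1-\delta$. We compare schemes by the following costs.

- *Size of $\Psi'$:* the number $m$ of measurements.
- *Reconstruction cost:* the decoding time, with arithmetic on reals at unit cost.
- *Transformation cost:* the number of bits that describe $T$, and the time to list the non-zeros in one column.

Logarithms are natural unless a base is shown. Put $\Lambda=\log(1/\delta)$, $\gamma=\epsilon+r/k$, and
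$$M=\frac k\epsilon\log\frac{en}k+\frac{k\log(e\gamma/\epsilon)+\Lambda}{\epsilon\gamma}.$$

| Ref. | Terms | Size $m$ of $\Psi'$ | Reconstruction time | Failure |
|---|---|---|---|---|
| [1, 3] with [7] | $k$ | $\epsilon^{-2}k\log n$ | $m\,\mathrm{polylog}\,n$ | $n^{-c}$ |
| [11, §1.6] | $k$ | $\epsilon^{-1}k\log(\epsilon n/k)+\epsilon^{-2}k\log(k/\epsilon)$ | $m\,\mathrm{polylog}\,n$ | constant |
| [9, Thm. 14] | $k$ | $\epsilon^{-1}k\log n+\epsilon^{-2}k\log(k/\epsilon)$ | $\mathrm{poly}(n)$ | $1/\mathrm{poly}(k/\epsilon)$ |
| Here | $k$ | $\epsilon^{-1}k\log(en/k)+\epsilon^{-2}k$ | $m\,\mathrm{polylog}\,n$ | constant |
| Here | $k$ | $\epsilon^{-1}k\log(en/k)+\epsilon^{-2}(k+\log n)$ | $m\,\mathrm{polylog}\,n$ | $n^{-c}$ |
| [6, 11] | $O(k)$ | $\epsilon^{-1}k\log(n/k)$ | $m\,\mathrm{polylog}\,n$ | constant |
| [4] | $3k$ | $\epsilon^{-1}k\log n$ | $m$ | constant |
| Here | $k+r$ | $\min\{n,M\}$ | $m\,\mathrm{polylog}\,n$ | any $\delta\ge n^{-c}$ |
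| Here | $k+r$ | $\min\{n,M\}$ | $\mathrm{poly}(n)$ | any $\delta$ |

Table 1: Earlier and new upper bounds, with constant factors omitted.

We prove the following.

- For all parameters, $O(\min\{n,M\})$ measurements suffice, with polynomial-time decoding (Theorem 1a).
- If $\Lambda=O(\max\{\log n,k^{1/3}\})$, the same order of measurements allows decoding in time $m\,\mathrm{polylog}(n/\delta)$, with transformation cost $\mathrm{polylog}(n/\delta)$ (Theorem 1b).
- For all parameters, every scheme needs $\Omega(\min\{n,M\})$ measurements (Theorem 2).

The closest upper bounds are those of Nakos and Song [11] and Mai et al. [9]. For example, at $k=\sqrt n$ and $\epsilon=1/\log n$, we use a factor $\Theta(\log n)$ fewer measurements than either. We have not optimized the powers of the logarithm in the running time, and claim no improvement in those.

The closest lower bounds are those of [13], proved under some restrictions on the parameters: $\Omega(\epsilon^{-1}k\log(n/k))$ for any output, and $\Omega(\epsilon^{-2}(k+\Lambda))$ for $k$-term output. A bound of $\Omega(\Lambda/\epsilon)$ appears in [8]. Thus at $r=0$ our main contribution is the upper bound. For intermediate $r$, both bounds are new to our knowledge.

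Several ingredients come from earlier work. Finding candidates and then re-estimating them is the approach of [9, 11]. Splitting a signal into groups with logarithmically many large coefficients comes from [7], and decoding a residual with a smaller sketch comes from [6]. Our estimator is the debiasing step of sparse regression (see, for example, [12]). Minton and Price [10] also exploit the fact that typical estimation errors are smaller than the largest one.

The saving comes from the analysis. Earlier $k$-term schemes estimate *every* candidate to high precision, which costs a union bound. But high precision is needed only when the coefficients near the selection threshold are large, and in that case few coefficients can be near it. We prove an aggregate error bound at every scale (Lemma 4). We then refine the exchange arguments of [2, 13] so that they use only the scale that matters (Lemma 5).

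## 3 Our Algorithms

The matrix $T$ has two independent parts. A *coarse* part yields a candidate list $L$ and a rough approximation $z$ to $\theta$. An *estimation* part $G$ corrects $z$ on $L$.

We may assume that $n$ is a power of two. Padding with zeros changes $M$ by at most a constant factor, and deleting padded coordinates from the output cannot increase the error. Set
$$\lambda=\lceil\log(20n/\delta)\rceil,\qquad J=\lceil\log_2(2n/k)\rceil\le2\log(en/k).$$
Since $\gamma\le2$, the definition of $M$ gives
$$kJ+\Lambda\le 2k\log(en/k)+\Lambda\le2\epsilon M,\qquad k\log(e\gamma/\epsilon)+\Lambda\le\epsilon\gamma M. \tag{2}$$
We call a random matrix *succinct* if it is described by $\mathrm{poly}(\lambda)$ bits, from which the non-zeros of any column can be listed in time $\mathrm{poly}(\lambda)$.

We use two known results.

**Fact 1** ([5, 16]). *For $1\le k\le n$ and $0<\delta<1$, there is a random matrix with $O(k\log(en/k)+\log(1/\delta))$ rows and entries in $\{0,\pm1\}$ with the following property. For each fixed $x\in\mathbb R^n$, a decoder running in time polynomial in the size of the matrix returns $z$ with $\|x-z\|_2=O(\|x_{-k}\|_2)$, with probability at least $1-\delta$.*

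If $13k>n$, the identity matrix suffices. Otherwise take a normalized matrix $\Phi$ of independent signs. With probability $1-\delta$, its restricted isometry constant of order $13k$ is at most $1/7$, and $\|\Phi x_{-k}\|_2\le2\|x_{-k}\|_2$ [5, Ch. 9]. Then $12k$ steps of Orthogonal Matching Pursuit give a $12k$-sparse $z$ with $\|\Phi(x-z)\|_2=O(\|\Phi x_{-k}\|_2)$ [5, Thm. 6.25]. Restricted isometry applied to $x-x_{-k}-z$ gives the stated bound.

**Fact 2** ([7] with [1]). *For $u\ge2$ and $1\le K\le u$, there is a random matrix with $u$ columns and $O(K\log u)$ rows, described by $K\,\mathrm{polylog}\,u$ bits, whose columns can each be listed in time $\mathrm{polylog}\,u$. Its decoder takes time $K\,\mathrm{polylog}\,u$ and returns an $O(K)$-sparse $z$. For each fixed $x\in\mathbb R^u$, with probability at least $1-1/u$,*
$$\|x-z\|_\infty^2\le\|x_{-K}\|_2^2/K .$$

Here ExpanderSketch [7] lists the coordinates above the threshold, and Count-Sketch [1] estimates them. Whenever we invoke either fact with sparsity larger than the dimension, we use the identity matrix.

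### 3.1 Defining the Transform Matrix

Two random objects are used in the construction.

- **Separation into $p$ groups.** Let $p\le n$ be a power of two, and identify $[n]$ with $[n/p]\times\mathbb Z_p$. Choose uniform, $\lambda$-wise independent shifts $\pi(t)\in\mathbb Z_p$. Group $g$ is $\{(t,g+\pi(t)):t\in[n/p]\}$. Each group has $n/p$ members. Converting between an index and its position in a group takes $\mathrm{poly}(\lambda)$ time.

- **Estimation matrix $G$.** Given a separation, assign $D$ rows to each group. These rows have entries $\pm1/\sqrt D$ on the group and zeros elsewhere. The signs are uniform and $4Q$-wise independent, where
$$Q=J\min\{k,\lceil\Lambda\rceil\}+\lceil\Lambda\rceil\le\min\{4M,\,2\lambda^2\}.$$

Limited independence is generated by random polynomials over finite fields. We use the following standard bound (compare [14]). If $X_t\in[0,B]$ are $\lambda$-wise independent and their sum has mean at most $\mu$, then
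$$\Pr\Big[\sum_tX_t>e(\mu+\lambda B)\Big]\le e^{-\lambda}\le\frac{\delta}{20n}. \tag{3}$$
To see this, expand the $\lambda$th moment. Each successive index either repeats an earlier one, contributing at most $\lambda B$ in total, or is new, contributing at most $\mu$. The moment is therefore at most $(\mu+\lambda B)^\lambda$, and Markov's inequality gives (3).

**Lemma 1 (Separation).** *(a) For fixed non-negative weights $y\in\mathbb R^n$, with probability at least $1-\delta/20$ every group has weight at most $e(\|y\|_1/p+\lambda\|y\|_\infty)$.*

*(b) Fix $x$ and $1\le K\le n$. Let $p$ be the largest power of two not exceeding $\max\{1,K/\lambda\}$, so that $K/p\le2\lambda$. With probability at least $1-\delta/10$, every group contains at most $9K/p$ members of $H_{2K}(x)$, and its other coordinates have energy (sum of squares) at most $6\|x_{-K}\|_2^2/p$.*

*Proof.* A group receives one uniformly chosen member of each set $\{t\}\times\mathbb Z_p$. So (a) follows from (3) and a union bound.

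Part (b) is immediate if $p=1$. Otherwise $\lambda\le K/p$. Apply (a) to the indicator of $H_{2K}(x)$, and again to the weights $x_i^2$ outside $H_{2K}(x)$. Each of the latter weights is at most $\|x_{-K}\|_2^2/K$. □

The coarse part is built from the next lemma, which trades measurements for a small set of exceptions.

**Lemma 2 (Recovery within groups).** *Let $1\le K\le n$, and let $u\ge2$ be an integer with $\min\{n,2n\lambda/K\}\le u\le e^{3\lambda}$. There is a succinct matrix with $O(K\log u)$ rows whose decoder returns an $O(K)$-sparse $z$ in time $K\,\mathrm{poly}(\lambda)$. For each fixed $x$, with probability at least $1-3\delta/20$, there is a set $Z$ of size $O(K/u+\lambda^2)$ such that*
$$\|(x-z)_{[n]\setminus Z}\|_\infty^2\le\|x_{-K}\|_2^2/K,\qquad\|(x-z)_{[n]\setminus Z}\|_2=O(\|x_{-K}\|_2).$$
*If $u\ge e^\lambda$, this holds with $Z=\emptyset$.*

*Proof.* Separate as in Lemma 1(b), and fix a separation satisfying its conclusion. Each group has $n/p\le u$ members. Pad it to length $u$ and apply Fact 2 with sparsity $K_0=\lceil9K/p\rceil=O(\lambda)$. Each group needs a seed of $\mathrm{poly}(\lambda)$ bits, and we choose these seeds $\lambda$-wise independently. Let $z$ combine the outputs. The resource bounds follow.

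In a group where the decoder succeeds, each squared error is at most $6\|x_{-K}\|_2^2/(pK_0)\le\|x_{-K}\|_2^2/K$. By (3), at most $e(p/u+\lambda)$ groups fail, except with probability $\delta/20$. If $u\ge e^\lambda$, a union bound shows instead that none fails, except with probability $\delta/20$.

Let $Z$ consist of the members of $\mathrm{supp}(z)\cup H_{2K}(x)$ that lie in failed groups. Then $|Z|=O(K_0(p/u+\lambda))=O(K/u+\lambda^2)$. Any other coordinate of a failed group has squared error $x_i^2\le\|x_{-K}\|_2^2/K$. This proves the first bound.

For the second, sum the first bound over the $O(K)$ members of $\mathrm{supp}(z)\cup H_K(x)$ outside $Z$. The remaining coordinates contribute at most $\|x_{-K}\|_2^2$. □

### 3.2 Reconstruction of Coefficients

**Decoding Procedure.** Decode the coarse part to get a list $L$ and a vector $z$ supported on $L$. Enlarge $L$ to $k+r$ members if necessary. For $i\in L$, compute the entries $v_i$ of
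$$v=z+G^{\mathsf T}(G\theta-Gz).$$
Let $S$ be the $k+r$ members of $L$ with largest $|v_i|$, and output $\mathbf R=\sum_{i\in S}v_i\psi_i$.

**Lemma 3 (Coefficient recovery).** *Suppose $\Lambda\le c\max\{\log n,k^{1/3}\}$ and $k\le K\le n$. There is a succinct matrix with $O(K\log(en/k))$ rows whose decoder returns, in time $K\,\mathrm{poly}(\lambda)$, a list $L$ of size $O(K\lambda)$ and a vector $z$ supported on $L$. With probability at least $1-3\delta/10$,*
$$\|\theta-z\|_2^2=O(\tau^2),\qquad\|\theta-z\|_\infty^2=O(\lambda^2\tau^2/K),\qquad\|\theta_{H_k\setminus L}\|_2^2=O(k\tau^2/K).$$
*The constants depend only on $c$.*

*Proof.* We use $\|\theta_{-K}\|_2\le\tau$ throughout.

*Case 1: $k<\log^3n$.* Here $\lambda=O(\log n)=O(\log(en/k))$. Apply Lemma 2 with $u=\lceil e^\lambda\rceil$ and take $L=\mathrm{supp}(z)$. Since $Z$ is empty, all three bounds follow.

In the remaining cases $k\ge\log^3n$, and hence $\lambda^3=O(k)$.

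*Case 2: $n/k\ge\lambda$.* Apply Lemma 2 with $u=\lceil2(n/k)^2\rceil\ge2n\lambda/K$. This takes $O(K\log(en/k))$ rows and gives $z'$ with an exceptional set $Z$. Since $K/u\le k^2/n\le k/\lambda$ and $\lambda^2=O(k/\lambda)$, we have $|Z|\le C'k/\lambda$ for a constant $C'\ge1$.

Take an independent copy of Lemma 2 with sparsity $K'=\min\{n,\lceil C'K/\lambda\rceil\}$ and $u=\lceil e^\lambda\rceil$. It has $O(K+\lambda)=O(K)$ rows. By linearity and succinctness, the decoder can compute its measurements of $x=\theta-z'$ in time $K\,\mathrm{poly}(\lambda)$. As $|Z|\le K'$, we have $\|x_{-K'}\|_2=O(\tau)$. Its output $z''$ therefore satisfies
$$\|x-z''\|_2=O(\tau),\qquad\|x-z''\|_\infty^2=O(\lambda\tau^2/K).$$

Set $z=z'+z''$ and $L=\mathrm{supp}(z')\cup\mathrm{supp}(z'')$. The first two bounds hold. For $i\in H_k\setminus L$ we have $\theta_i=x_i=(x-z'')_i$. Thus $\theta_i^2\le\tau^2/K$ if $i\notin Z$, and $\theta_i^2=O(\lambda\tau^2/K)$ for the $O(k/\lambda)$ such indices in $Z$. Summing gives the third bound.

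*Case 3: $n/k<\lambda$.* Take $L=[n]$, so that $|L|\le K\lambda$ and the third bound is trivial. Separate as in Lemma 1(b), with $k$ in place of $K$. Each group has $n/p\le2\lambda^2$ members.

Apply Fact 1 in each group, with sparsity $\lceil9k/p\rceil$ and failure probability $\delta/(20n)$. Use the same matrix in every group, so the result is succinct. The total number of rows is $O(k\log(en/k)+p\lambda)=O(k\log(en/k))$. By a union bound, every group is recovered with squared error $O(\tau^2/p)$, except with probability $3\delta/20$. Summing over groups gives the first bound. The second follows from $1/p\le2\lambda/k\le2\lambda^2/K$. □

The next lemma controls the estimation error on sets of coefficients. Its bound grows only with the logarithm of how far down the sorted order the set reaches. To work with limited independence, the proof averages over small subsets, in the spirit of [14].

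**Lemma 4 (Estimation at every scale).** *Fix $w\in\mathbb R^n$ and a separation in which $w$ has energy at most $\omega^2$ in each group. Let $D\ge Q$ and $\eta=G^{\mathsf T}Gw-w$. With probability at least $1-\delta/2$, for all integers $j\ge1$ and all $U\subseteq H_{2^jk}$ with $|U|\le3k$,*
$$\|\eta_U\|_2^2=O\big(\omega^2(kj+\Lambda)/D\big).$$

*Proof.* We first show that for integers $1\le\ell\le q\le Q$ and any fixed set $V$ of $\ell$ indices,
$$\mathsf E\|\eta_V\|_2^{2q}\le(C_1\omega^2q/D)^q, \tag{4}$$
where $C_1$ is absolute. The left side is the expectation of a polynomial of degree at most $4q$ in the signs. We may therefore treat the signs as fully independent.

Let $y$ be a unit vector. Write $y^g,w^g$ for the restrictions to group $g$, and $\sigma_{g,t}$ for the signs in the $t$th row of that group. Then
$$\langle y,\eta\rangle=\frac1D\sum_g\sum_{t=1}^D\Big(\langle\sigma_{g,t},y^g\rangle\langle\sigma_{g,t},w^g\rangle-\langle y^g,w^g\rangle\Big).$$
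The summands are independent. Each is a centered product of two sub-Gaussian variables, so it has sub-exponential norm $O(\omega\|y^g\|_2)$. The squares of these norms sum to $O(D\omega^2)$. Bernstein's inequality [15, §§2.7–2.8] gives, for all $s>0$,
$$\Pr\big[|\langle y,\eta\rangle|>C\omega(\sqrt{s/D}+s/D)\big]\le2e^{-s}.$$
Since $q\le D$, the $L^{2q}$ norm of $\langle y,\eta\rangle$ is $O(\omega\sqrt{q/D})$. The unit sphere of $\mathbb R^V$ has a $\frac12$-net of size at most $5^\ell\le5^q$, and $\|\eta_V\|_2$ is at most twice the largest $|\langle y,\eta\rangle|$ on this net. Summing the moments over the net proves (4).

Now fix $j\le J$, and put $\ell=\min\{k,\lceil\Lambda\rceil\}$ and $q=\ell j+\lceil\Lambda\rceil\le Q$. Let $F_j$ be the maximum of $\|\eta_U\|_2^2$ over $k$-subsets $U$ of $H_{2^jk}$. For each such $U$, the quantity $\|\eta_U\|_2^2/k$ is the average of $\|\eta_V\|_2^2/\ell$ over its $\ell$-subsets $V$. By Jensen's inequality,
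$$(F_j/k)^q\le\binom k\ell^{-1}\sum_{V\subseteq H_{2^jk},\ |V|=\ell}\big(\|\eta_V\|_2^2/\ell\big)^q .$$
We have $\binom{2^jk}\ell/\binom k\ell\le(e2^j)^\ell\le6^q$. So (4) and Markov's inequality give
$$\Pr\Big[F_j>18C_1\frac{\omega^2}D\cdot\frac{kq}\ell\Big]\le3^{-q}\le3^{-j}\delta .$$
These probabilities sum to at most $\delta/2$, and $kq/\ell=kj+\max\{k,\lceil\Lambda\rceil\}\le2(kj+\Lambda)$.

A set of at most $3k$ indices is covered by three $k$-subsets. For $j>J$ the claim follows from the case $j=J$, because $H_{2^Jk}=[n]$. □

**Lemma 5 (Reconstruction accuracy).** *Let $\kappa=1/1000$, $v=\theta+\eta$ and $|L|\ge k+r$. Suppose that $\|\theta_{H_k\setminus L}\|_2^2\le\epsilon\tau^2/2$, and that*
$$\|\eta_U\|_2^2\le\kappa\tau^2(kj+\Lambda)/M\quad\text{for all }j\ge1,\ U\subseteq H_{2^jk},\ |U|\le3k. \tag{5}$$
*If $S$ consists of the $k+r$ members of $L$ with largest $|v_i|$, then $\|v_S-\theta\|_2^2\le(1+\epsilon)\tau^2$.*

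*Proof.* If $\tau=0$, then $\eta=0$ and $\mathrm{supp}(\theta)\subseteq L$, so recovery is exact. Otherwise scale so that $\tau=1$. Taking $j=J$ in (5) and using (2),
$$\|\eta_U\|_2^2\le2\kappa\epsilon\quad\text{for every }U\text{ with }|U|\le3k. \tag{6}$$

Let $X=(H_k\cap L)\setminus S$ and $Y=S\setminus H_k$. Then $|Y|\ge|X|+r$ and $|X\cup Y|\le3k$. Also
$$\|v_S-\theta\|_2^2-1=\|\eta_S\|_2^2+\|\theta_{H_k\setminus L}\|_2^2+\|\theta_X\|_2^2-\|\theta_Y\|_2^2. \tag{7}$$

Let $b=\min_{i\in S}|v_i|$ be the selection threshold, and put $a=b^2|X\cup Y|$. Then $b^2\ge a/(3k)$. Moreover $b^2|Y|\le2\|\theta_Y\|_2^2+2\|\eta_Y\|_2^2\le4$, so $a\le8$.

On $X$ we have $|v_i|\le b$, and hence $\theta_i^2\le b^2+2b|\eta_i|+\eta_i^2$. On $Y$ we have $|v_i|\ge b$, and hence $\theta_i^2\ge b^2-2b|\eta_i|$. Define
$$W=X\cup\{i\in Y:|\theta_i|\ge b/2\}.$$
For $i\in Y\setminus W$ we have $|\eta_i|>b/2$, so $2b|\eta_i|\le4\eta_i^2$. On $W$, Cauchy–Schwarz gives $b\|\eta_W\|_1\le\sqrt a\|\eta_W\|_2$. Together with (6), these yield
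$$\|\theta_X\|_2^2-\|\theta_Y\|_2^2\le-\frac{ra}{3k}+2\sqrt a\,\|\eta_W\|_2+8\kappa\epsilon. \tag{8}$$

It remains to bound the middle term, which vanishes if $a=0$. Suppose $a>0$. At most $4/b^2\le12k/a$ coefficients outside $H_k$ have magnitude at least $b/2$. Since $k+12k/a\le20k/a$, we have $W\subseteq H_{2^jk}$ for $j=\lceil\log_2(20/a)\rceil$. With $a_0=\epsilon/\gamma\le1$,
$$j\le\log_2(40/a_0)+\log_2(a_0/a)\le6\log(e/a_0)+a_0/a .$$
By (2), $a(kj+\Lambda)\le6(a+a_0)\epsilon\gamma M$. So (5) gives
$$a\|\eta_W\|_2^2\le6\kappa\epsilon(\gamma a+\epsilon)\le6\kappa\epsilon\,(ra/k+9\epsilon).$$
Using $2\sqrt{xy}\le x/36+36y$, we obtain
$$2\sqrt a\,\|\eta_W\|_2\le\frac{ra}{36k}+\frac\epsilon4+216\kappa\epsilon .$$
The first term is absorbed by the negative term in (8). Hence (7) is at most $2\kappa\epsilon+\epsilon/2+\epsilon/4+224\kappa\epsilon<\epsilon$. □

These lemmas together give the upper bound.

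**Theorem 1.** *Let $1\le k\le n$, $0\le r\le k$, $0<\epsilon\le1$ and $0<\delta\le1/3$.*

*(a) There is a scheme with $m=O(\min\{n,M\})$ measurements and decoding time $\mathrm{poly}(n)$ that outputs a $(k+r)$-term $\mathbf R$. For each signal, with probability at least $1-\delta$,*
$$\|\mathbf R-\mathbf A\|_2^2\le(1+\epsilon)\|\mathbf R^k_{\rm opt}-\mathbf A\|_2^2 .$$

*(b) If $\log(1/\delta)\le c\max\{\log n,k^{1/3}\}$ for a constant $c$, the same guarantee holds with $m=O_c(\min\{n,M\})$ and decoding time $m\,\mathrm{polylog}(n/\delta)$. The matrix $T$ is described by $\mathrm{polylog}(n/\delta)$ bits, and the non-zeros of each column can be listed in time $\mathrm{polylog}(n/\delta)$.*

*Proof.* If $n\le CM$ for a sufficiently large constant $C$, take $T=I$ and keep the $k$ largest coefficients. So assume $n>CM$; in particular $n\ge2k$.

Condition on the coarse part and put $w=\theta-z$. The decoding procedure has $v-\theta=G^{\mathsf T}Gw-w$, so Lemma 4 describes its error.

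(a) For the coarse part use Fact 1 with failure probability $\delta/2$, and let $L=[n]$. For $G$ use one group and $D=\lceil C_2M\rceil\ge Q$. Then $\omega=O(\tau)$. For a sufficiently large constant $C_2$, Lemma 4 gives (5), and Lemma 5 gives the result.

(b) For the coarse part use Lemma 3 with $K=\lceil C_3M/\log(en/k)\rceil$. This takes $O(M)$ rows, and $C_3k/\epsilon\le K\le2C_3M\le n$. For a sufficiently large constant $C_3$, we get $\|\theta_{H_k\setminus L}\|_2^2\le\epsilon\tau^2/2$.

For $G$ use a fresh separation. Let $p$ be the largest power of two not exceeding $\max\{1,K/\lambda^3\}$, and let $D=\lceil C_2M/p\rceil$, where $C_2$ is sufficiently large in terms of $c$ and $C_3$.

If $p=1$, then $\omega^2=O(\tau^2)$ and $D\ge4M\ge Q$. If $p>1$, Lemma 1(a) with weights $w_i^2$ gives
$$\omega^2=O(\tau^2/p+\lambda^3\tau^2/K)=O(\tau^2/p),$$
and $D\ge C_2M\lambda^3/K\ge2\lambda^2\ge Q$. In both cases $\omega^2/D=O(\tau^2/(C_2M))$. Thus Lemma 4 gives (5), and Lemma 5 applies. The total failure probability is at most $3\delta/10+\delta/20+\delta/2<\delta$.

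The matrix $G$ has $pD\le C_2M+p=O(M)$ rows. Since $p\ge K/(2\lambda^3)$, each column has $D=O(\lambda^4)$ non-zeros. Its signs are $O(\lambda^2)$-wise independent, so it is succinct. Computing $Gz$ and $v_L$, and selecting $S$, takes time $O(M)+|L|\,\mathrm{poly}(\lambda)=M\,\mathrm{poly}(\lambda)$. □

**Corollary 1.** *For every constant $c>0$, a $k$-term representation satisfying (1) can be found with probability at least $1-n^{-c}$ from*
$$m=O\Big(\frac k\epsilon\log\frac{en}k+\frac{k+\log n}{\epsilon^2}\Big)$$
*measurements, in time $m\,\mathrm{polylog}\,n$. The transform $T$ is described by $\mathrm{polylog}\,n$ bits, and $\Psi'=T\Psi$ can be built in time $n^2\,\mathrm{polylog}\,n$.*

This is Theorem 1(b) with $r=0$, so that $\gamma=\epsilon$. It is the setting of the main theorem of [2].

## 4 Matching Lower Bounds

As in [13], we plant large coefficients in Gaussian noise. To capture the dependence on $r$, we plant them among a tunable number of near ties. Fix any scheme with at most $m$ rows, and assume first that $n\ge2^{18}M$.

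**The hard signals.** Choose a uniform $N$-subset $P\subseteq[n]$ and a uniform $k$-subset $B\subseteq P$. Independently, choose uniform signs $\xi_i$ and noise $\nu\sim\mathcal N(0,I/n)$. Set
$$\theta_i=\xi_i\big(b\,\mathbf 1_{i\in P}+\beta\,\mathbf 1_{i\in B}\big)+\nu_i,\qquad\beta=2^{15}\sqrt{\rho/k}.$$
We use two settings, one for each term of $M$.

- *Location:* $N=n$, $\ b=0$, $\ \rho=\epsilon$.
- *Near ties:* $N=\lceil2^{16}k\gamma/\epsilon\rceil$, $\ b=2^{-9}\sqrt{\epsilon/(\gamma k)}$, $\ \rho=\epsilon\gamma$.

In both settings $2^{16}k\le N\le n$. Direct substitution and (2) give
$$Nb^2\le1,\qquad rb^2\le\epsilon,\qquad k\beta(b+\beta)\ge64\epsilon,\qquad k\log(eN/k)+\Lambda\le13\rho M. \tag{9}$$
Let $S$ be the support of the decoder's output, so $|S|\le k+r\le2k$.

**Lemma 6 (Planted coefficients are found).** *With probability at least $1-3\delta/2$, we have $|S\cap B|\ge k/2$.*

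*Proof.* A chi-squared variable with $d$ degrees of freedom exceeds $t$ with probability at most $2^{d/2}e^{-t/4}$. By a union bound over the $2k$-subsets of $P$, except with probability $\delta/6$, every $U\subseteq P$ with $|U|\le2k$ satisfies
$$n\|\nu_U\|_2^2\le8k\log(eN/k)+4\log(6/\delta)\le156\rho M\le\rho n .$$
The same argument over $[n]$ gives $\|\nu_U\|_2^2\le\epsilon$ for all $U$ with $|U|\le2k$, except with probability $\delta/6$. Finally, $\|\nu\|_2\le2$ except with probability $e^{-n/2}\le\delta/6$. Assume that these three events hold and that the scheme succeeds.

Then $\tau\le\|\theta_{[n]\setminus B}\|_2\le b\sqrt N+2\le3$. The output has error at least $\|\theta_{[n]\setminus S}\|_2$, so (1) implies
$$\|\theta_{B\setminus S}\|_2^2-\|\theta_{S\setminus B}\|_2^2\le9\epsilon. \tag{10}$$

Suppose that $h=|B\setminus S|>k/2$. Since $|S\setminus B|\le h+r$, expanding the squares gives
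$$\|\theta_{B\setminus S}\|_2^2\ge h(b+\beta)^2-2(b+\beta)\sqrt{k\rho},$$
$$\|\theta_{S\setminus B}\|_2^2\le(h+r)b^2+2b\sqrt{2k\rho}+\epsilon .$$
Now $\sqrt{k\rho}=2^{-15}k\beta$. By (9), the difference is at least
$$k\beta(b+\beta)\big(\tfrac12-5\cdot2^{-15}\big)-2\epsilon\ge14\epsilon,$$
which contradicts (10). □

**Lemma 7 (Measurement cost).** *In both settings, $m=\Omega\big((k\log(N/k)+\Lambda)/\rho\big)$.*

*Proof.* Let $\mathsf P_1$ be the joint law of the scheme's random choices, $P$, $B$, $\xi$ and $T\theta$. Let $\mathsf P_0$ be the same law with $\beta$ replaced by zero. Let $\Pi$ be the orthogonal projection onto the row space of $T$.

Conditioned on the random choices, $P$, $B$ and $\xi$, the two laws of $T\theta$ are Gaussians with the same covariance. Their Kullback–Leibler divergence in either direction is $\frac12n\beta^2\|\Pi\xi_B\|_2^2$. Since $\mathsf E\,\xi_B\xi_B^{\mathsf T}=(k/n)I$ and $\mathrm{tr}\,\Pi\le m$,
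$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)+\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\le k\beta^2m=2^{30}\rho m. \tag{11}$$

Let $\alpha_i$ be the probability under $\mathsf P_i$ that $|S\cap B|\ge k/2$. Lemma 6 gives $\alpha_1\ge1-3\delta/2\ge1/2$.

Under $\mathsf P_0$, the sets $S$ and $B$ are independent given $P$. The set $S$ has at most $4^k$ subsets of size $\lceil k/2\rceil$, and each lies in $B$ with probability at most $(k/N)^{k/2}$. Therefore
$$\alpha_0\le4^k(k/N)^{k/2}\le(k/N)^{k/4}\le1/16 .$$

By the data processing inequality, the left side of (11) is at least
$$(\alpha_1-\alpha_0)\log\frac{\alpha_1(1-\alpha_0)}{\alpha_0(1-\alpha_1)}\ \ge\ \frac7{16}\log\frac1{\delta\sqrt{\alpha_0}}\ \ge\ \frac7{16}\Big(\frac k8\log\frac Nk+\Lambda\Big).$$
Comparing with (11) proves the lemma. □

**Theorem 2.** *For all $1\le k\le n$, $0\le r\le k$, $0<\epsilon\le1$ and $0<\delta\le1/3$, every scheme uses $\Omega(\min\{n,M\})$ measurements, whatever its running time.*

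*Proof.* If $n\ge2^{18}M$, the two settings of Lemma 7 give the two terms of $M$.

Suppose instead that $n<2^{18}M$. A scheme remains valid when $\epsilon$ and $\delta$ are increased. Increase them continuously to $(1,1/3)$, where $M\le4k\log(en/k)$. If $M=2^{-18}n$ at some point on the way, the first case gives $m=\Omega(n)$.

Otherwise $4k\log(en/k)>2^{-18}n$, which forces $k=\Omega(n)$. It then suffices to show $m\ge k$. Let $\theta$ be standard Gaussian on $k$ fixed coordinates and zero elsewhere. Then $\tau=0$, so recovery must be exact. If $m<k$, the conditional law of $\theta$ given the random choices and $T\theta$ has no atoms. Exact recovery would then have probability zero. □

## 5 Concluding Remarks

Theorems 1 and 2 show that $\Theta(\min\{n,M\})$ measurements are necessary and sufficient for every output size from $k$ to $2k$.

The formula shows how much each extra term is worth. Allowing $r\le\epsilon k$ extra terms saves only a constant factor. On the other hand, if $\Lambda=O(k)$ and $r\ge k\log(2e/\epsilon)/\log(en/k)$, then $M=O(\epsilon^{-1}k\log(en/k))$, the same as for $2k$ terms. For instance, when $k=\sqrt n$ and $\epsilon=1/\mathrm{polylog}\,n$, an $O(\log\log n/\log n)$ fraction of extra terms gives the whole benefit of the usual relaxation.

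Two computational questions remain. For failure probabilities below the range of Theorem 1(b), our decoder takes time polynomial in $n$, and we do not know whether sublinear time is always possible with $O(M)$ measurements. It would also be interesting to decode $k$-term representations in time $O(M)$, as Fischer and Nakos [4] achieve linear time for $3k$ terms.

## References

[1] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[2] G. Cormode and S. Muthukrishnan. Towards an algorithmic theory of compressed sensing. DIMACS Technical Report 2005-25, 2005.

[3] G. Cormode and S. Muthukrishnan. Combinatorial algorithms for compressed sensing. In *SIROCCO*, 2006.

[4] N. Fischer and V. Nakos. $\ell_2/\ell_2$ sparse recovery via weighted hypergraph peeling. arXiv:2510.20361, 2025.

[5] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

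[6] A. Gilbert, Y. Li, E. Porat, and M. Strauss. Approximate sparse recovery: optimizing time and measurements. In *STOC*, 2010.

[7] K. G. Larsen, J. Nelson, H. L. Nguyễn, and M. Thorup. Heavy hitters via cluster-preserving clustering. In *FOCS*, 2016. arXiv:1604.01357.

[8] Y. Li, V. Nakos, and D. Woodruff. On low-risk heavy hitters and sparse recovery schemes. In *APPROX/RANDOM*, 2018. arXiv:1709.02919.

[9] T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn, and D. Woodruff. Optimal sketching bounds for sparse linear regression. In *AISTATS*, 2023. arXiv:2304.02261.

[10] G. Minton and E. Price. Improved concentration bounds for Count-Sketch. In *SODA*, 2014.

[11] V. Nakos and Z. Song. Stronger $\ell_2/\ell_2$ compressed sensing; without iterating. In *STOC*, 2019. arXiv:1903.02742.

[12] M. Ndaoud and A. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. arXiv:1809.03145, 2018.

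[13] E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In *FOCS*, 2011. arXiv:1110.4414.

[14] J. Schmidt, A. Siegel, and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8(2), 1995.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57(9), 2011.
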